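\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{N}}
\newcommand{\Rh}{\mathcal{N}_h}
\newcommand{\NB}[1]{\mathcal{V}_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A One-Variable Proof that Maximal Independent Sets\\ Attract Iterative Graph Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph normalization divides the weight of each node by the total weight of its closed neighborhood, and may then apply an activation function $h$. Guigues found the spectrum of this map at a maximal independent set $S$, deduced that $S$ is attractive when $h'(0)$ is less than the density of $S$, and gave an explicit region of its basin when there is no activation and the density is at least $2$.

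We give a short proof of these results. It follows a single number, the largest weight outside $S$ divided by the smallest weight inside $S$. A two-line estimate on this ratio gives attractivity, the convergence rate and a larger region of the basin, without linearization. The spectrum is read off the coordinate rays through the fixed point.

Two clauses of the original statements are false as written, and we prove corrected versions. Quadratic convergence needs $h(t)=O(t^2)$ rather than just $h'(0)=0$. Monotone convergence holds from the first iterate on, but can fail at the initial step.
\end{abstract}

\tableofcontents

\section{Introduction}

The maximum weight independent set problem asks for a heaviest set of pairwise non-adjacent nodes in a graph. Iterative Graph Normalization (IGN) was proposed by Guigues \cite{G20} as a differentiable heuristic for it. Its use rests on the fact that maximal independent sets attract the iteration.

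This fact is the main result of \cite{G20}, where it is stated in three parts: the spectrum of the Jacobian (Theorem 5.3), attractivity and speed of convergence (Corollary 5.3.1), and a region of the basin of attraction (Theorem 5.5). The proof computes the Jacobian at a general point, specializes it, solves the eigenvector equations by cases and appeals to the principle of linearized stability. The basin is handled by a separate argument, which couples the weights with two auxiliary sequences.

More recently, Guigues \cite{G26} has established global convergence for a weighted and regularized iteration without activation, using an energy function and the Kurdyka--\L{}ojasiewicz framework of Attouch, Bolte and Svaiter. Theorem 4 of that paper contains the corresponding stability criterion. (Our comparison is with the main text of \cite{G26}, not with the proofs in its appendix.) In continuous time, Mooij and Kryven \cite{MK24} have shown that maximal independent sets attract a competitive Lotka--Volterra system on the graph. Their analysis uses the block triangular form of the Jacobian at a boundary equilibrium.

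Our proof reduces the dynamics to one variable. Let $S$ be a maximal independent set, $m$ its density and $d$ the largest degree of its nodes. One iteration changes the ratio $u=\max_{j\notin S}x_j/\min_{i\in S}x_i$ into a ratio $u'$ with
\[
u'\ \le\ h\Big(\frac{u}{u+m}\Big)\Big/\,h\Big(\frac{1}{1+du}\Big).
\]
The right side has slope $h'(0)/m$ at $0$, which gives attractivity when $h'(0)<m$. It is $O(u^2)$ when $h(t)=O(t^2)$, which gives quadratic convergence. Without activation, it is less than $u>0$ exactly when $(d-1)u<m-1$, which gives the basin. The spectrum is not needed for any of this, and we obtain it separately in a few lines.

The main result of \cite{G20} is thus recovered in Theorems \ref{th_stab} and \ref{th_basin}, apart from two clauses which we show to be false and replace (Section \ref{sec_corr}). We also give short proofs of its two companions: convergence on complete graphs from a vector with a unique maximum, and escape of positive orbits from non-maximal independent sets when $h'(0)>0$. No earlier result is used.

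Several ingredients are familiar. Triangularity of the Jacobian and growth of a rare coordinate are standard in population dynamics, and we claim no novelty for them. Controlling a scale invariant map by extreme ratios goes back at least to Birkhoff \cite{B57}. The link between normalization and the weighted degrees of Kako et al.\ \cite{K05}, which our ratio bounds on $S$, was pointed out in \cite{G20}.

\subsection{Outline of the paper}
Section \ref{sec_def} fixes the notation and Section \ref{sec_basic} proves the estimate on the ratio. Section \ref{sec_Kn} treats complete graphs. Section \ref{sec_gen} states the main results, and Section \ref{sec_AP} applies them to the assignment problem. Section \ref{sec_disc} contains the two counterexamples and some remarks. The remaining proofs are in the appendix.

\section{Definitions and notations}\label{sec_def}

Let $A$ be the adjacency matrix of a simple graph on $V=\{1,\dots,n\}$, and put $B=A+I$. We assume that there is at least one edge, since otherwise normalization is a constant map. The set of neighbors of $i$ is $\NB{i}$, and $e_i$ is the $i$th basis vector. All weight vectors are nonnegative, and neighborhoods of a vector are taken in the nonnegative orthant.

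\begin{definition}
An \textbf{activation} is a continuous function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$, of one of two kinds:
\begin{enumerate}
\item strictly convex on $[0,1]$;
\item strictly convex on $[0,1/2]$ and strictly concave on $[1/2,1]$, with $h(1/2)=1/2$.
\end{enumerate}
\end{definition}

This is Definition 2.3 of \cite{G20}, where regularity is left implicit. Throughout, $h$ is an activation or the identity. In all cases $h$ is strictly increasing, and convexity gives it a finite right derivative $h'(0)\ge0$.

\begin{definition}
A vector $x$ is \textbf{normalizable} if all components of $Bx$ are positive. Its \textbf{normalization} and \textbf{activated normalization} are given by
\[
\R_i(x)=\frac{x_i}{(Bx)_i},\qquad \Rh(x)_i=h(\R_i(x)).
\]
The orbit of $x$ is $x^0=x$, $x^{k+1}=\Rh(x^k)$.
\end{definition}

A fixed point is \textbf{attractive} if orbits which start close enough to it stay arbitrarily close and converge to it.

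Given a maximal independent set $S$, we write $s$ for its indicator vector, $T=V\setminus S$, and
\[
m_j=|\NB{j}\cap S|\quad(j\in T),\qquad m=\min_{j\in T}m_j,\qquad d=\max_{i\in S}|\NB{i}|.
\]
The number $m$ is the \textbf{density} of $S$. Maximality gives $m\ge1$, and hence $d\ge1$.

\begin{definition}
Let $U$ be the set of weight vectors which are positive on $S$. The \textbf{ratio} of $x\in U$ is
\[
u(x)=\frac{\max_{j\in T}x_j}{\min_{i\in S}x_i}.
\]
Along an orbit we write $u_k=u(x^k)$.
\end{definition}

\section{Basic properties of graph normalization}\label{sec_basic}

The map $\Rh$ preserves supports and is unchanged when its argument is multiplied by a positive number. Every vector of $U$ is normalizable, because $m\ge 1$, and $\Rh$ maps $U$ into itself. The ratio is continuous on $U$ and vanishes at $s$.

\begin{lemma}\label{lem}
Let $x\in U$ and $u=u(x)$. Then
\begin{equation}\label{eq_key}
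\R_i(x)\ge\frac1{1+du}\quad(i\in S),\qquad\qquad \R_j(x)\le\frac u{u+m}\quad(j\in T).
\end{equation}
\end{lemma}

\begin{proof}
Scale $x$ so that $\min_{i\in S}x_i=1$. A node of $S$ has weight at least $1$, and its neighbors, all in $T$, weigh at most $du$ in total. A node of $T$ has weight at most $u$, and its neighbors weigh at least $m$ in total.
\end{proof}

Applying the increasing function $h$ to \eqref{eq_key} gives
\begin{align}
u(\Rh(x))&\le\varphi(u), & \varphi(t)&=h\Big(\frac t{t+m}\Big)\Big/\,h\Big(\frac1{1+dt}\Big),\label{eq_phi}\\
\norm{\Rh(x)-s}&\le\psi(u), & \psi(t)&=\max\Big\{h\Big(\frac t{t+m}\Big),\ 1-h\Big(\frac1{1+dt}\Big)\Big\}.\label{eq_psi}
\end{align}
The function $\psi$ is continuous and increasing, with $\psi(0)=0$. To prove that an orbit converges to $s$, it therefore suffices to show that $u_k\to0$.

\section{Complete graphs}\label{sec_Kn}

On a complete graph, take for $S$ the heaviest node. Then $u$ compares the two largest weights. Normalization leaves it unchanged and the activation contracts it.

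\begin{theorem}[{\cite[Theorem 4.1]{G20}}]\label{th_Kn}
Let the graph be complete and let $h$ be an activation. If $x$ has a unique largest component $x_i$, then its orbit converges to $e_i$.
\end{theorem}

\section{General graphs}\label{sec_gen}

\subsection{The path graph of order 3}

Consider the path $1-2-3$ without activation, and let $S=\{1,3\}$. Here $m=2$ and $d=1$, so \eqref{eq_phi} reads
\[
u_{k+1}\le\frac{1+u_k}{2+u_k}\,u_k .
\]
The factor in front of $u_k$ is less than $1$, and it decreases when $u_k$ does. So $u_k\to0$, and every positive vector converges to $(1,0,1)$. This was observed numerically in \cite{G20}. The proof of convergence in Theorem \ref{th_basin} is the same computation.

\subsection{Fixed points}

\subsubsection{Identification}

Taking $u=0$ in \eqref{eq_psi} shows that every maximal independent set is a fixed point. Conversely, let $x$ be a normalizable binary fixed point. Two adjacent nodes of weight $1$ would receive weights at most $h(1/2)<1$, so the support of $x$ is independent. It is maximal because $Bx>0$. This is Proposition 5.1 of \cite{G20}.

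\subsubsection{Stability}

The next theorem assumes that $h'(1)$ is finite, which is needed for the Jacobian to exist.

\begin{theorem}[{cf.\ \cite[Theorem 5.3 and Corollary 5.3.1]{G20}}]\label{th_stab}
Let $S$ be a maximal independent set. Let $h$ be the identity, or an activation with a finite left derivative at $1$.
\begin{enumerate}
\item[(a)] The eigenvalues of the Jacobian of $\Rh$ at $s$ are $0$, repeated $|S|$ times, and $h'(0)/m_j$ for $j\in T$. Its spectral radius is $h'(0)/m$.
\item[(b)] If $h'(0)<m$, then $s$ is attractive. For each $\theta$ with $h'(0)/m<\theta<1$, orbits starting close enough to $s$ satisfy $\norm{x^k-s}=O(\theta^k)$. In particular, if $h'(0)<1$, then all maximal independent sets of all graphs are attractive.
\item[(c)] Suppose that $h(t)=O(t^2)$ at $0$, as is the case when $h'(0)=0$ and $h''(0)$ exists. Then convergence near $s$ is quadratic: there is a constant $C$ such that
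\[
u_{k+1}\le Cu_k^2\qquad\text{and}\qquad\norm{x^{k+1}-s}\le Cu_k .
\]
\end{enumerate}
\end{theorem}

A non-maximal independent set is not normalizable, so its repulsivity has to be a statement about nearby orbits. The following is Theorem 5.4 of \cite{G20} in that sense. There, $h'$ is assumed nonzero on all of $[0,1]$.

\begin{proposition}\label{prop_rep}
If $h'(0)>0$, the indicator vector of a non-maximal independent set has a neighborhood which every orbit of positive vectors leaves, each time it enters it. In particular, no such orbit converges to this vector.
\end{proposition}

\subsubsection{Basins of attraction}

\begin{theorem}[{cf.\ \cite[Theorem 5.5]{G20}}]\label{th_basin}
Let $h$ be the identity, $S$ a maximal independent set of density $m\ge2$, and $x\in U$.
\begin{enumerate}
\item[(a)] If $(d-1)\,u(x)<m-1$, then the orbit of $x$ converges to $s$.
\item[(b)] If $d\,u(x)\le m-1$, then in addition the sequence $(x^k_l)_{k\ge1}$ is nondecreasing for $l\in S$ and nonincreasing for $l\in T$.
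\item[(c)] Both conditions hold when
\begin{equation}\label{eq_box}
x_i>\frac12\quad(i\in S),\qquad\qquad x_j<\frac1{2d}\quad(j\in T).
\end{equation}
In this case the components in $T$ are nonincreasing from $k=0$.
\end{enumerate}
\end{theorem}

The region \eqref{eq_box} is the one of \cite{G20}, where $x$ is also required to lie in the image of $\R$.

The constant in (a) cannot be improved in terms of $m$ and $d$. For $m,d\ge2$, take the complete bipartite graph with sides $S$ and $T$ of sizes $m$ and $d$, and weights which are constant on each side. Equality holds in \eqref{eq_key}, so an orbit with $u_0=(m-1)/(d-1)$ keeps this ratio forever.

\section{The assignment problem}\label{sec_AP}

Let the nodes be the entries of an $N\times N$ matrix, $N\ge2$, with two entries adjacent when they share a row or a column. Normalization on this graph is the cross normalization of \cite{G20}. A permutation matrix $P$ is a maximal independent set with $m=2$ and $d=2N-2$. By Theorem \ref{th_basin}(a), cross normalization without activation takes a nonnegative matrix $X$ to $P$ whenever
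\[
\min_{P_{ab}=1}X_{ab}\ >\ (2N-3)\max_{P_{ab}=0}X_{ab}.
\]

\section{Additional remarks and discussion}\label{sec_disc}

\subsection{Two corrections}\label{sec_corr}

\paragraph{Quadratic convergence.}
Corollary 5.3.1 of \cite{G20} asserts quadratic convergence as soon as $h'(0)=0$. Take a single edge, $S=\{1\}$, and the power activation $h(t)=t^{3/2}$. Then $h'(0)=0$, but $u_{k+1}=u_k^{3/2}$ exactly, and $\norm{x^k-s}$ is comparable to $u_k$ for $k\ge1$ when $0<u_0<1$. The order of convergence is $3/2$. This is why Theorem \ref{th_stab}(c) assumes $h(t)=O(t^2)$.

\paragraph{Monotonicity.}
Theorem 5.5 of \cite{G20} asserts that all components are monotone from $k=0$ when $x=\R(y)$ satisfies \eqref{eq_box}. Take the tree formed by three paths with two edges each, joined at a common end. Let $S$ consist of the center and the three leaves, so that $m=2$ and $d=3$. Give $y$ the value $9$ at the center, $2$ at the middle nodes and $3$ at the leaves. Then $x=\R(y)$ equals $3/5$ on $S$ and $1/7$ on $T$, so \eqref{eq_box} holds. The next weight of the center is
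\[
\frac{3/5}{3/5+3/7}=\frac7{12}<\frac35,
\]
although this weight converges to $1$. By Theorem \ref{th_basin}, only the initial step can fail in this way. If $y$ itself satisfies \eqref{eq_box}, the whole orbit of $\R(y)$ is monotone.

\subsection{Quadratic convergence in norm}

Theorem \ref{th_stab}(c) bounds the error $\varepsilon_k=\norm{x^k-s}$ by a quadratically convergent sequence. If $h$ is twice differentiable at $0$ and $1$, with $h'(0)=0$, we also have $\varepsilon_{k+1}=O(\varepsilon_k^2)$ near $s$ for $k\ge1$.

Indeed, if $h'(1)=0$, then \eqref{eq_psi} gives $\varepsilon_{k+1}=O(u_k^2)=O(\varepsilon_k^2)$. If $h'(1)>0$, take the heaviest node $j\in T$ of $x^{k-1}$ and a neighbor $i\in S$. Near $s$ we have $x^{k-1}_j/x^{k-1}_i\ge u_{k-1}/2$, so
\[
\varepsilon_k\ge1-h\Big(\frac1{1+u_{k-1}/2}\Big)\ge c\,u_{k-1}
\]
for some constant $c>0$. Hence $\varepsilon_{k+1}=O(u_k)=O(u_{k-1}^2)=O(\varepsilon_k^2)$.

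\subsection{Extension to edge-weighted graphs}

Lemma \ref{lem} and the proof of Theorem \ref{th_stab} apply to any nonnegative matrix $A$ with zero diagonal which vanishes on $S\times S$. One sets $m_j=\sum_{i\in S}A_{ji}$ and $d=\max_{i\in S}\sum_jA_{ij}$, and assumes $m>0$. Symmetry is not used.

The iteration of \cite{G26} has entries $\gamma A_{ij}\sqrt{w_j/w_i}$, for positive node weights $w$ and a parameter $\gamma$. The condition $m>1$ then becomes
\[
\gamma\min_{j\in T}\sum_{i\in\NB{j}\cap S}\sqrt{w_i/w_j}>1 .
\]
So the same estimate proves the sufficiency of the stability criterion in \cite[Theorem 4]{G26}.

\section{Conclusion}

The attractivity of a maximal independent set, the rate of convergence and an explicit part of the basin all follow from the two bounds \eqref{eq_key}. The argument requires the initial weights to favor the set already. It does not address convergence from arbitrary weights on a general graph, for which, without activation, we refer to \cite{G26}.

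\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{th_stab}]
(a) The map $\R$ is smooth near $s$, and $h$ has one-sided derivatives at $0$ and $1$, so the Jacobian exists. Its column $l$ is the derivative at $t=0^+$ of $\Rh(s+te_l)$. For $l\in S$, this vector is constantly $s$. For $l\in T$, its component $l$ is $h(t/(t+m_l))$ and its other components in $T$ are zero. With $S$ listed first, the Jacobian is therefore upper triangular, with diagonal entries $0$ on $S$ and $h'(0)/m_l$ on $T$.

(b) As $t\to0$, we have $\varphi(t)/t\to h'(0)/m$ and $\psi(t)=O(t)$. Choose $\delta>0$ such that $\varphi(t)\le\theta t$ on $[0,\delta]$. If $u_0\le\delta$, then \eqref{eq_phi} gives $u_k\le\theta^ku_0$ by induction, and \eqref{eq_psi} gives $\norm{x^{k+1}-s}=O(\theta^ku_0)$. Since $u(x)\to0$ as $x\to s$, the point $s$ is attractive. The last assertion follows from $m\ge1$.

(c) Here $h'(0)=0$, so (b) applies, and $\varphi(t)=O(t^2)$. The two inequalities follow from \eqref{eq_phi} and \eqref{eq_psi}.
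\end{proof}

\begin{proof}[Proof of Theorem \ref{th_basin}]
(a) Here $\varphi(t)=t\,q(t)$, where $q(t)=(1+dt)/(m+t)$ is increasing. The hypothesis says that $q(u_0)<1$. By induction $u_k\le q(u_0)^ku_0$, which tends to $0$.

(b) The condition $du\le m-1$ implies that of (a), so $u_k$ is nonincreasing and the condition holds along the whole orbit. Let $z$ be any point of the orbit, scaled so that $\min_{i\in S}z_i=1$, and put $u=u(z)$ and $y=\R(z)$. Since $\R_l(y)=y_l/(By)_l$, it suffices to show that $By\ge1$ on $T$ and $By\le1$ on $S$.

For $j\in T$, \eqref{eq_key} gives $(By)_j\ge m/(1+du)\ge1$. For $i\in S$, each neighbor $j$ of $i$ has at least $m-1$ other neighbors in $S$, so
\[
(Bz)_j\ge z_i+m-1\ge z_i+du\ge(Bz)_i .
\]
Therefore
\[
(By)_i=\frac{z_i}{(Bz)_i}+\sum_{j\in\NB{i}}\frac{z_j}{(Bz)_j}\le\frac{z_i+\sum_{j\in\NB{i}}z_j}{(Bz)_i}=1 .
\]

(c) The inequalities \eqref{eq_box} give $d\,u(x)<1\le m-1$, and $(Bx)_j>m/2\ge1$ for $j\in T$.
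\end{proof}

In the last two proofs, $g(t)=h(t)/t$, with $g(0)=h'(0)$. This function is continuous on $[0,1]$ and positive on $(0,1]$.

\begin{proof}[Proof of Theorem \ref{th_Kn}]
By strict convexity, $g$ is strictly increasing on $[0,1/2]$. Moreover $g\ge g(1/2)$ on $[1/2,1]$. For activations of the first kind this follows from convexity, and for the second kind from $h(t)\ge t$ on $[1/2,1]$. Hence $g(b)<g(a)$ whenever $0\le b<a$ and $a+b\le1$.

Take $S=\{i\}$, so that $u_0<1$. On the compact set
\[
K=\{(a,b):\ a\ge1/n,\ \ 0\le b\le u_0a,\ \ a+b\le1\},
\]
the quotient $g(b)/g(a)$ thus has a maximum $\theta<1$. Suppose that $u_k\le u_0$. The vector $\R(x^k)$ is proportional to $x^k$ and has sum $1$, so its two largest components $a$ and $b=u_ka$ form a point of $K$. Then
\[
u_{k+1}=\frac{h(b)}{h(a)}=u_k\,\frac{g(b)}{g(a)}\le\theta u_k .
\]
By induction $u_k\le\theta^ku_0$, and \eqref{eq_psi} concludes.
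\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_rep}]
Since $h'(0)>0$, the minimum $c$ of $g$ is positive. Choose a node $j$ which is outside the independent set and has no neighbor in it. Then $W=\{x:(Bx)_j<c/2\}$ is a neighborhood of its indicator vector. For a positive vector $x\in W$,
\[
\Rh(x)_j\ge\frac{c\,x_j}{(Bx)_j}\ge2x_j .
\]
The weight of $j$ at least doubles at each step spent in $W$, and it never exceeds $1$ after a step. So the orbit leaves $W$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{B57}
G.~Birkhoff.
Extensions of Jentzsch's theorem.
\emph{Transactions of the American Mathematical Society}, 85:219--227, 1957.

\bibitem{G20}
L.~Guigues.
Concerning iterative graph normalization and maximum weight independent sets.
arXiv:2012.07764, 2020.

\bibitem{G26}
L.~Guigues.
Graph normalization: fast binarizing dynamics for differentiable MWIS.
arXiv:2605.05330, 2026.

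\bibitem{K05}
A.~Kako, T.~Ono, T.~Hirata and M.~M. Halld\'orsson.
Approximation algorithms for the weighted independent set problem.
In \emph{Graph-Theoretic Concepts in Computer Science (WG 2005)}. Springer, 2005.

\bibitem{MK24}
N.~Mooij and I.~Kryven.
Finding large independent sets in networks using competitive dynamics.
arXiv:2409.01336, 2024.

\end{thebibliography}

\end{document}
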